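\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[compress]{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\title{\LARGE\bf The Effective Complexity of a Scenario Program\\
Is Monotone in the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Xsf}{\mathsf{X}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Nh}{\bar{n}}
\newcommand{\oneb}{\boldsymbol{1}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

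\begin{document}

\maketitle

\begin{abstract}
We study how the confidence of a scenario program (the probability that its solution has risk at most $\epsilon$) depends on the sample size $N$.
For problems of fixed complexity, this dependence is given by a Beta law.
For a general problem, we define the effective complexity $\theta(N)$ as the complexity for which that law gives the true confidence at size $N$.
We prove that $\theta(N)$ is nondecreasing in $N$ for every non-degenerate scenario program, convex or not, in any dimension.
Thus, a complexity calibrated at one sample size gives a valid bound at all smaller sizes, and the classical bound of Campi and Garatti is the limiting case $N\to\infty$.
The result follows from a complete description of the confidence curves that can occur.
We then apply it to repetitive scenario design without fixed complexity.
We show that the sample size can be reduced online while, with high probability, every size used is safe.
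We also show that an optimal sample size of order $D/\epsilon$ can be tracked if the confidence drifts by less than a constant times $D^{-1/2}$ per step, and that this rate is optimal.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The subject of this paper is what the behavior of a scenario program at one sample size reveals about its behavior at another.
A scenario program minimizes a cost subject to $N$ independent samples of a random constraint~\cite{calafiore2006}.
The \emph{risk} of its solution is the probability of violating a new sample, and the \emph{confidence} $C(N)$ is the probability that the risk is at most a given tolerance $\epsilon$.
For convex programs in $d$ variables, Campi and Garatti~\cite{campi2008} proved that
\begin{equation}\label{eq:classical}
C(N)\geq G(d,N)\coloneqq\sum_{m=d}^N\binom Nm\epsilon^m(1-\epsilon)^{N-m}.
\end{equation}
Equality holds if the number of constraints that determine the solution, called the \emph{complexity}, is always $d$.
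The risk then has distribution $\mathrm{Beta}(d,N-d+1)$.
In general, the complexity is random, depends on $N$, and may be far below $d$, so that~\eqref{eq:classical} asks for too many samples.

Berger and Jungers~\cite{berger2025} proposed a remedy for tasks that are solved repeatedly.
They fit the complexity parameter of the Beta law to the risks of past solutions, and use the fitted law to predict the confidence at sample sizes that have not been tried.
They proved convergence for time-invariant problems of fixed complexity, i.e., when the model is exact.
Outside this class, their experiments include both successes and a failure, and they left the analysis of non-fixed complexity and of slow variations open.
The difficulty is that a misspecified model has no evident reason to say anything about an untried sample size.

We show that the Beta model does say something, for every non-degenerate program.
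Let $\theta(N)$ solve $G(\theta,N)=C(N)$, where $G$ is interpolated linearly between integer values of its first argument.
Our results are the following.
\begin{itemize}
\item \emph{Monotonicity} (Theorem~\ref{thm:monotone}).
The function $\theta(N)$ is nondecreasing.
Hence, the Beta model calibrated at $N$ bounds the confidence from below at all smaller sizes, and from above at all larger sizes.
No bound on the dimension or on the complexity is needed.
\item \emph{All confidence curves} (Theorem~\ref{thm:shape}).
A function of $N$ is the confidence of a non-degenerate program if and only if it equals $\Exp[h_m]$, where $m\sim\mathrm{Bin}(N,\epsilon)$, for a sequence $h$ in $[0,1]$ that does not depend on $N$ and has $h_0\in\{0,1\}$.
Linear programs approximate all these curves.
\item \emph{Repetitive design} (Theorems~\ref{thm:descent}--\ref{thm:drift}).
We give an algorithm that uses one bit of feedback per step and computes no complexity.
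In one mode, it reduces the sample size safely.
In the other, it finds a nearly optimal size, say of order $D/\epsilon$, at the price of $O(\sqrt D)$ excess violations of the risk tolerance, and tracks it under a drift of order $D^{-1/2}$ per step.
Both orders are optimal.
\end{itemize}

\subsection*{Comparison with the literature}

The a priori theory~\cite{campi2008,calafiore2010} and the wait-and-judge theory~\cite{campi2018,garatti2022,garatti2024} bound the risk through the dimension or the observed complexity.
Calafiore~\cite{calafiore2026b} recently found the exact worst case of the wait-and-judge bounds for optimization problems, including degenerate ones.
He also showed that the ordering of the decisions is what makes these sharp bounds possible, and that ordered rules can be represented by linear programs.
The ordering plays the same role here, and our linear programs are in the spirit of his.
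The question is different, however.
Those results bound the worst problem at a given $N$, whereas we compare two values of $N$ for a given problem, without observing its complexity.

Exact identities that link different sample sizes are known~\cite{gartner2001,campi2018,calafiore2026a}.
In particular, \cite{calafiore2026a} expresses the law of the risk at size $N$ through the laws of the complexity at all larger sizes.
Our proof starts from one such identity, taken from~\cite{campi2018}.
These identities do not imply our theorems: they also hold for decision rules that optimize nothing, for which monotonicity can fail (Section~\ref{ssec:necessity}).
The additional ingredient is the skew version of Bollob\'as' set-pair inequality~\cite{lovasz1977,frankl1982,kalai1984}.
The step from Theorem~\ref{thm:shape} to Theorem~\ref{thm:monotone} is the classical monotone likelihood ratio argument~\cite{karlin1956}.

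The iterative schemes of~\cite{calafiore2017,garatti2023} solve several programs in order to certify one decision.
We follow the model of~\cite{berger2025}, in which one program is solved per step and its risk is then evaluated.
As in~\cite{berger2025}, the cost of this evaluation is not counted.
The tests in our algorithm are standard one-sided sequential tests~\cite{wald1947}.

\paragraph*{Notation}
We write $\N=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$.
The tolerance $\epsilon\in(0,1)$ is fixed.
We let $b_N(m)=\binom Nm\epsilon^m(1-\epsilon)^{N-m}$ for $0\leq m\leq N$, and $b_N(m)=0$ otherwise.
For a sequence $h=(h_m)_{m\in\N}$, we let
\[
\Phi_h(N)=\sum_{m=0}^N h_m\,b_N(m).
\]
We use the convention $0^0=1$.

\section{PROBLEM STATEMENT}\label{sec:problem}

Let $\Prob$ be a probability measure on a set $\calG$ of functions $g:\Xsf\to\R$, with $(g,x)\mapsto g(x)$ measurable.
Given $\gb=(g_1,\ldots,g_N)\sim\Prob^N$, the \emph{scenario program} is
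\begin{equation}\label{eq:program}
\min_{x\in\Xsf}\;J(x)\quad\text{s.t.}\quad g_i(x)\leq0\quad\forall\,i\in[N].
\end{equation}
Ties are broken by a fixed rule: $\Xsf$ carries a total order $\preceq$ in which cheaper decisions come first.
The \emph{solution} $\Alg(\gb)$ is the least feasible decision in this order.
For $I\subseteq[N]$, let $\gb_I$ be the sublist indexed by $I$.
Note that $\Alg(\gb_I)=\Alg(\gb)$ if and only if $\Alg(\gb_I)$ satisfies all constraints in $\gb$.
A \emph{support set} of $\gb$ is an inclusion-minimal set $I$ with this property.
Unless stated otherwise, all programs satisfy the following.

\begin{assumption}\label{ass:main}
For every $N\in\N$, the solution exists with probability one and is measurable in $\gb$.
Moreover, the program is \emph{non-degenerate}: with probability one, $\gb$ has exactly one support set.
\end{assumption}

The \emph{complexity} is the size of the support set.
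It may be random and unbounded.
Non-degeneracy is the usual assumption of~\cite{campi2018,garatti2022}, and it cannot be dropped (Section~\ref{ssec:necessity}).

\begin{remark}\label{rem:convex}
Convex programs can be made non-degenerate by a small perturbation, a standard device (cf.~\cite{campi2008,garatti2022}).
Replace each $g_i$ by $g_i+u_i$, with the $u_i$ independent and uniform on an arbitrarily short interval $[0,\rho]$.
Assume that the $g_i$ are continuous and that the tightened programs have unique minimizers.
By convexity, all members of a support set are active.
If $I\neq I'$ were support sets, any $i\in I'\setminus I$ would thus satisfy $u_i=-g_i(x_I)$, where $x_I$ is the solution computed from $I$.
This has probability zero.
The risk for the tightened constraint is an upper bound on the original risk.
\end{remark}

The risk of $x$ is $V(x)=\Prob[g(x)>0]$.
The \emph{confidence curve} and the \emph{optimal sample size} at level $c\in(0,1)$ are
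\begin{align*}
C(N)&=\Prob^N\big(\{\gb:V(\Alg(\gb))\leq\epsilon\}\big),\\
N_\star(c)&=\min\,\{N\in\N:C(N)\geq c\},
\end{align*}
with $\min\emptyset=\infty$.
Given a required confidence $\beta\in(0,1)$, we call $N$ \emph{safe} if $C(N)\geq\beta$.
Our first problem is:

\begin{problem}\label{prob:curve}
Which functions are confidence curves, and what does the value $C(N)$ imply about $C(M)$ for $M\neq N$?
\end{problem}

In repetitive design, there is an unknown sequence of programs indexed by $t=1,2,\ldots$, with curves $C_t$ and optimal sizes $N_{\star,t}$.
At step $t$, an \emph{algorithm} chooses $N_t$, and the $t$-th program is solved with $N_t$ new samples.
Let $x_t$ be the solution, and let $s_t=1$ if its risk is at most $\epsilon$ and $s_t=0$ otherwise.
The choice of $N_t$ may be randomized, and may depend on the past sample sizes, solutions, risks and complexities.
The following is a quantitative form of~\cite[Problem~1]{berger2025}.

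\begin{problem}\label{prob:track}
Given $0<\alpha<\beta<\beta'<1$, find an algorithm that \emph{tracks} the sequence, meaning that
\begin{align}
&\Pr[N_t>N_{\star,t}(\beta')]\leq\alpha\quad\text{for all }t,\label{eq:small}\\
&\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[s_t=1]\geq\beta.\label{eq:often}
\end{align}
How fast may the programs vary?
\end{problem}

\section{PROPOSED APPROACH}\label{sec:approach}

We keep the Beta model of~\cite{berger2025}, but we fit it to the confidence at the tolerance $\epsilon$ instead of the whole density, and we let its parameter depend on $N$.
We first define this parameter and state the main result.
We then describe all confidence curves, and finally derive the rule for changing the sample size.

\subsection{Effective complexity}

For real $\theta\geq0$, let
\[
\chi^\theta_m=\min\{1,\max\{0,m+1-\theta\}\},\quad G(\theta,N)=\Phi_{\chi^\theta}(N).
\]
This agrees with~\eqref{eq:classical} at integers and is linear in between.
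As a function of $\theta$, it decreases continuously and strictly from $1$ to $0$ on $[0,N+1]$, and is zero afterwards.
As a function of $N$, it is nondecreasing and tends to $1$.

\begin{definition}\label{def:effective}
The \emph{effective complexity} at size $N$ is the unique $\theta(N)\in[0,N+1]$ such that $G(\theta(N),N)=C(N)$.
\end{definition}

For a problem of fixed complexity $d$, we have $\theta(N)=d$ for all $N\geq d$.
The next theorem is our main result.

\begin{theorem}\label{thm:monotone}
Under Assumption~\ref{ass:main}, $\theta(N)$ is nondecreasing in $N$.
Consequently, for all $M,N\in\N$,
\begin{equation}\label{eq:compare}
\begin{aligned}
C(M)&\geq G(\theta(N),M)&&\text{if }M\leq N,\\
C(M)&\leq G(\theta(N),M)&&\text{if }M\geq N.
\end{aligned}
\end{equation}
\end{theorem}

In particular, if~\eqref{eq:classical} holds at one sample size for some integer $d$, however small compared with the dimension, then it holds with the same $d$ at all smaller sample sizes.
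A statistical lower bound on the single number $C(N)$ therefore certifies all $M\leq N$ at once.

\subsection{Shape of the confidence curve}

Call a sequence $h$ \emph{admissible} if $h_m\in[0,1]$ for all $m\in\N$ and $h_0\in\{0,1\}$.
The last condition only reflects that the solution is deterministic when $N=0$.

\begin{theorem}\label{thm:shape}
(i) For every program satisfying Assumption~\ref{ass:main}, there is a unique admissible $h$ such that $C(N)=\Phi_h(N)$ for all $N\in\N$.
(ii) Every admissible $h$ arises from such a program.
(iii) For every admissible $h$ and integer $K\geq2$, there is a linear program in $K+1$ variables that satisfies Assumption~\ref{ass:main} and has $|C(N)-\Phi_h(N)|\leq3N^2/K$ for all $N\in\N$.
\end{theorem}

The proof is in Appendix~\ref{app:shape}.
As far as its confidence is concerned, every program thus behaves as if it counted the samples in one fixed set of probability $\epsilon$, and succeeded with probability $h_m$ on count $m$.
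Fixed complexity $d$ is the threshold $h=\chi^d$.
Taking $h=\chi^\theta$ in (ii) shows that both bounds in~\eqref{eq:compare} are attained whenever $\theta(N)\geq1$.

\begin{proof}
(Of Theorem~\ref{thm:monotone}.)
Let $M<N$, $\theta=\theta(N)$ and $k=\min\{\lfloor\theta\rfloor,N\}$.
With $h$ as in Theorem~\ref{thm:shape}(i), let $e_m=h_m-\chi^\theta_m$.
Since $0\leq h_m\leq1$, we have $e_m\geq0$ for $m<k$, and $e_m\leq0$ for $k<m\leq N$.
By Definition~\ref{def:effective}, $\sum_me_mb_N(m)=0$.
The ratio
\[
r_m=\frac{b_M(m)}{b_N(m)}=(1-\epsilon)^{M-N}\binom Mm\Big/\binom Nm
\]
is nonincreasing on $\{0,\ldots,N\}$.
Therefore,
\[
C(M)-G(\theta,M)=\sum_{m=0}^Ne_m(r_m-r_k)\,b_N(m)\geq0,
\]
because every term is nonnegative.
As $G(\cdot,M)$ is strictly decreasing on $[0,M+1]$, this gives $\theta(M)\leq\theta(N)$.
Finally, \eqref{eq:compare} follows from $C(M)=G(\theta(M),M)$.
\end{proof}

The classical bound~\eqref{eq:classical} is recovered by letting $N\to\infty$ (Remark~\ref{rem:classical} in Appendix~\ref{app:shape}).

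\subsection{Update of the sample size}

For $c\in(0,1)$, let $\Nh(\theta;c)=\min\{n\in\N:G(\theta,n)\geq c\}$ be the sample size that the model recommends.
When the confidence at the current size is known, the update of~\cite{berger2025} becomes $N\mapsto\Nh(\theta(N);\beta)$.
It is sound whether or not the model is exact.

\begin{corollary}\label{cor:update}
Let $U(N)=\Nh(\theta(N);\beta)$, and assume that $N_\star\coloneqq N_\star(\beta)$ is finite.
(i) If $N$ is safe, then $U(N)\leq N$ and all sizes in $[U(N),N]$ are safe.
(ii) From any $N\leq N_\star$, the iterates of $U$ increase to $N_\star$ in finitely many steps and stay there.
\end{corollary}

\begin{proof}
By Definition~\ref{def:effective}, $N$ is safe if and only if $U(N)\leq N$.
With~\eqref{eq:compare}, this gives (i), and hence $U(N_\star)=N_\star$.
By Theorem~\ref{thm:monotone}, $U$ is nondecreasing.
Thus $N<N_\star$ implies $N<U(N)\leq N_\star$.
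\end{proof}

In practice, $C(N)$ is unknown, and we only test it against a level.
For $c,c'\in(0,1)$, define
\[
R(N;c,c')=\Nh(\theta;c'),\quad\text{where }G(\theta,N)=c.
\]
This function does not depend on the program.
Algo.~\ref{algo:main} stays at the current size until a sequential test ends, and then applies $R$.
In \emph{descent} mode, it starts from a safe size, given for instance by~\eqref{eq:classical}.
In \emph{ascent} mode, it starts from $N_1=0$.

\begin{algorithm}
\caption{Monotone Sample Size Adaptation}
\label{algo:main}
\DontPrintSemicolon
\KwData{$\epsilon,\alpha,\beta\in(0,1)$, $0<\kappa<(1-\beta)/5$, a mode, $N_1$.}
$a\gets\log(1/\alpha)/(8\kappa)$, \ $Z\gets0$\;
\For{$t=1,2,\ldots$}{
  Solve the program with $N_t$ new samples\;
  Observe $s_t$ and let $N_{t+1}\gets N_t$\;
  \eIf{the mode is descent}{
    $Z\gets Z+s_t-(\beta+2\kappa)$\;
    $N'\gets R(N_t;\beta+\kappa,\beta)$\;
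  }{
    $Z\gets Z+(\beta+\kappa)-s_t$\;
    $N'\gets R(N_t;\beta+3\kappa,\beta+4\kappa)$\;
  }
  \lIf{$Z\geq a$}{$N_{t+1}\gets N'$, \ $Z\gets0$}
}
\end{algorithm}

\section{ANALYSIS OF THE ALGORITHM}\label{sec:theory}

In this section, we assume that $\epsilon\leq1/2$, and we let $\beta'=\beta+5\kappa$.
The descent mode moves to untried sample sizes without losing safety.

\begin{theorem}\label{thm:descent}
Let the program be time-invariant, and run the descent mode from a safe $N_1$.
(i) With probability at least $1-\alpha$, all sizes $N_1,N_2,\ldots$ are safe.
(ii) If $\kappa'\coloneqq\kappa-\epsilon(1-\beta)>0$, then the expected total number of steps with $N_t>0$ and $C(N_t)\geq\beta+3\kappa$ is at most
\[
\frac{a+1}{\kappa}\Big(1+\frac{3\sqrt{\epsilon N_1}}{\kappa'}\Big).
\]
\end{theorem}

The term $\epsilon(1-\beta)$ accounts for the rounding of sample sizes to integers.
The safe sizes need not form an interval (Section~\ref{ssec:nonmonotone}), so the descent may stop far above $N_\star(\beta)$.
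The ascent mode searches globally, and pays with some violations.

\begin{theorem}\label{thm:ascent}
Let $L\in\{1,2,\ldots,\infty\}$.
Assume that $\epsilon N_{\star,1}(\beta')\leq D$, and that $|C_t(N)-C_1(N)|\leq\kappa$ for all $N$ and all $t\leq L$.
With probability at least $1-\alpha$, the ascent mode satisfies, for all finite $T\leq L$, both $N_T\leq N_{\star,T}(\beta')$ and
\begin{equation}\label{eq:deficit}
\sum_{t=1}^Ts_t\geq(\beta+\kappa)T-(a+1)\Big(1+\frac{3\sqrt D}{\kappa}\Big).
\end{equation}
If the program is time-invariant and $L=\infty$, then almost surely on this event, $N_t$ is eventually constant, with value in $[N_\star(\beta),N_\star(\beta')]$.
\end{theorem}

The algorithm does not need to know $D$, and it needs no cap on the sample size.
Both theorems rest on the following lemma, which says that $R$ makes steps of constant length on the scale $\sqrt{\epsilon N}$ and controls all the sizes that it skips.

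\begin{lemma}\label{lem:step}
Let $0<c<c'<1$ and $N\in\N$.

(i) Let $N^+=R(N;c,c')$.
Then $\sqrt{\epsilon N^+}\geq\sqrt{\epsilon N}+(c'-c)/3$.
If $C(N)\leq c$, then $C(n)<c'$ for all $N\leq n<N^+$.

(ii) Let $N^-=R(N;c',c)$.
Then $N^-\leq N$, and either $N^-=0$ or $\sqrt{\epsilon N^-}\leq\sqrt{\epsilon N}-(c'-c-\epsilon(1-c))/3$.
If $C(N)\geq c'$, then $C(n)\geq c$ for all $N^-\leq n\leq N$.
\end{lemma}

We can now say how slow the variations must be in Problem~\ref{prob:track}.
For $\gamma>0$, let $\calS(D,\gamma)$ be the class of sequences of programs such that, for all $t$ and $N$,
\[
\epsilon N_{\star,t}(\beta')\leq D\quad\text{and}\quad|C_{t+1}(N)-C_t(N)|\leq\gamma.
\]

\begin{theorem}\label{thm:drift}
Let $0<\alpha<\beta<\beta'<1$.
There are positive constants $c_1,c_2,c_3,D_0$, depending only on $\alpha,\beta,\beta'$, such that the following holds for all $\epsilon\leq1/2$ and $D\geq D_0$.

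(i) If $\gamma\leq c_1/\sqrt D$, then the ascent mode, run with $\min\{\alpha,\kappa/2\}$ in place of $\alpha$ and restarted every $\lceil\kappa/\gamma\rceil$ steps, tracks every sequence in $\calS(D,\gamma)$.

(ii) If $\gamma\geq c_2/\sqrt D$, then no algorithm tracks all sequences of linear programs in $\calS(D,\gamma)$.

(iii) If an algorithm satisfies~\eqref{eq:small} for all time-invariant linear programs with $\epsilon N_\star(\beta')\leq D$, then for one of them and some $T$, $\Exp\sum_{t=1}^Ts_t\leq\beta T-c_3\sqrt D$.
\end{theorem}

Hence, the critical drift is of order $D^{-1/2}$, and the order $\sqrt D$ in~\eqref{eq:deficit} cannot be improved.
We make no claim of optimality for the dependence on $\kappa$.
The lemma and the three theorems are proved in Appendices~\ref{app:step}--\ref{app:drift}.

\section{EXAMPLES}\label{sec:examples}

\subsection{A non-integer effective complexity}

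Consider minimizing $x^{(1)}+x^{(2)}$ over $[0,1]^2$ subject to $x\geq u$ componentwise, with $u$ uniform on the square.
The complexity is $1$ or $2$.
For $N\geq1$, $-\log(1-V)$ is a sum of two independent exponential variables of rate $N$; see also~\cite[Sec.~5.3]{calafiore2026a}.
Hence, $1-C(N)=(1-\epsilon)^N(1-N\log(1-\epsilon))$, and
\[
\theta(N)=1-\frac{1-\epsilon}{\epsilon}\log(1-\epsilon)\quad\text{for all }N\geq1.
\]
This is about $1.95$ for $\epsilon=0.1$.
The bounds~\eqref{eq:compare} are equalities here for $N\geq1$, although the complexity is not fixed.

\subsection{Non-monotone confidence}\label{ssec:nonmonotone}

Let $h_m=1$ if $|m-n|\leq n/4$ or $m\geq3n$, and $h_m=0$ otherwise.
For large $n$, Theorem~\ref{thm:shape}(iii) and the law of large numbers give a linear program whose confidence is above $0.99$ at $N=\lceil n/\epsilon\rceil$, below $0.01$ at $2N$, and above $0.99$ at $4N$.
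So the confidence need not be monotone, although the effective complexity is.
In particular, bisection on $N$ can miss the optimal size.

\subsection{Role of the assumptions}\label{ssec:necessity}

Without non-degeneracy, one cannot extrapolate downward even by one sample.
Minimize $\sum_{j=1}^Kx^{(j)}+(n-\frac12)y$ over $x\geq0$ and $y\geq0$, subject to $x^{(j)}+y\geq1$ with $j$ uniform on $[K]$.
If fewer than $n$ distinct indices are sampled, then $y=0$ and the risk exceeds $1-n/K$.
Otherwise, $y=1$ and the risk is zero.
For large $K$, we get $C(n-1)=0$, while $C(n)$ is arbitrarily close to $1$.

It also matters that $\Alg$ optimizes.
Let $u$ be uniform on the circle $\R/\mathbb{Z}$, let decisions be subsets of the circle, and let the constraint be $u\in x$.
Return the arc $(u_i-\frac12,u_i]$ if it contains the whole sample for some $i$, and return the sample itself otherwise.
This rule is unchanged by adding satisfied constraints, and it has a unique support set almost surely.
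It therefore obeys the identity~\eqref{eq:identity} below.
Yet for $\epsilon=\frac12$, we have $C(0)=0$ and $C(1)=1$, so that $\theta(0)=1>0=\theta(1)$.

\section{CONCLUSIONS}

We determined all confidence curves of non-degenerate scenario programs, and deduced that the effective complexity is monotone in the sample size.
The Beta law is thus a sharp comparison curve for every such program.
This justifies learning the complexity from observed risks when the complexity is not fixed, and it identifies the rate of variation up to which the optimal sample size can be tracked.

Our results assume exact solutions, exact feedback $s_t$ and non-degeneracy.
The last is mild for convex programs (Remark~\ref{rem:convex}), but it often fails for nonconvex ones.
It remains open which additional observations would allow extrapolation for degenerate programs, and which sequences $h$ arise from convex programs of a prescribed dimension.

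\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

We use a weighted form of the skew set-pair inequality~\cite{lovasz1977,frankl1982,kalai1984}.
It can be deduced from the usual form by padding the sets.
For completeness, we prove it by the standard polynomial method~\cite{babai1992}.

\begin{lemma}\label{lem:pairs}
Let $m,w\in\N$.
For $i\in[r]$, let $B_i$ and $W_i$ be disjoint sets of positive integers with $|B_i|\leq m$ and $|W_i|\leq w$.
If $B_j\cap W_i\neq\emptyset$ whenever $i<j$, then
\begin{equation}\label{eq:pairs}
\sum_{i=1}^r\binom{m-|B_i|+w-|W_i|}{m-|B_i|}\leq\binom{m+w}{m}.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\R^w$, let $\pi_z(u)=u^w+z_1u^{w-1}+\cdots+z_w$.
Define
\[
E_i=\{z:\pi_z(u)=0\ \forall\,u\in W_i\},\quad p_i(z)=\prod_{u\in B_i}\pi_z(u).
\]
Then $E_i$ is an affine subspace of dimension $w-|W_i|$, and $p_i$ has degree at most $|B_i|$.
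For $j>i$, $p_j$ vanishes on $E_i$.
By contrast, $p_i$ is nonzero at the point of $E_i$ given by $\pi_z(u)=u^{w-|W_i|}\prod_{u'\in W_i}(u-u')$.

Choose $w-|W_i|$ affine functions on $\R^w$ that form coordinates on $E_i$.
Let $Q_i$ be the space of polynomials of degree at most $m-|B_i|$ in these functions.
Its dimension is the $i$-th term of~\eqref{eq:pairs}, and no nonzero element of $Q_i$ vanishes identically on $E_i$.

Let $q_i\in Q_i$, $i\in[r]$, be not all zero, and let $i$ be the first index with $q_i\neq0$.
On $E_i$, the sum $\sum_jp_jq_j$ equals $p_iq_i$, which is a product of two nonzero polynomials and so is nonzero.
Hence, $(q_j)_j\mapsto\sum_jp_jq_j$ is an injective linear map into the polynomials of degree at most $m$ on $\R^w$.
That space has dimension $\binom{m+w}m$.
\end{proof}

\subsubsection*{Outline of the proof}
Part~1 writes $C=\Phi_h$ with explicit coefficients $h_m\geq0$.
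Part~2, the main step, shows that $h_m\leq1$ by applying Lemma~\ref{lem:pairs} to a large auxiliary sample.
Parts~3 and~4 prove (ii) and (iii).

\subsubsection*{Preliminaries}
Call a list \emph{irreducible} if no proper sublist has the same solution.
For $k\in\N$, define a measure on $[0,1]$ by
\[
\mu_k(S)=\Prob^k\big(\{\gb\text{ irreducible}:V(\Alg(\gb))\in S\}\big).
\]
A set $I$ is a support set of $\gb$ if and only if $\gb_I$ is irreducible and $\Alg(\gb_I)$ satisfies the remaining constraints.
Exactly one $I$ has this property, almost surely.
Summing over $I$ and using independence, we get the identity of~\cite{campi2018}:
\begin{equation}\label{eq:identity}
\Prob^N[V(\Alg(\gb))\in S]=\sum_{k=0}^N\binom Nk\!\int_S(1-v)^{N-k}\mu_k(\dd v).
\end{equation}

\subsubsection*{Part 1}
Take $S=[0,\epsilon]$ and expand
\[
(1-v)^{N-k}=\sum_{m=k}^N\binom{N-k}{m-k}(\epsilon-v)^{m-k}(1-\epsilon)^{N-m}.
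\]
Since $\binom Nk\binom{N-k}{m-k}=\binom Nm\binom mk$, we obtain $C=\Phi_h$ with
\begin{equation}\label{eq:h}
h_m=\epsilon^{-m}\sum_{k=0}^m\binom mk\int_{[0,\epsilon]}(\epsilon-v)^{m-k}\mu_k(\dd v)\geq0.
\end{equation}
Also, $h_0=C(0)\in\{0,1\}$.
The sequence is unique, because $C(N)$ determines $h_N$ from $h_0,\ldots,h_{N-1}$.

\subsubsection*{Part 2}
Fix $m\in\N$ and $\epsilon'>\epsilon$, and let $g_1,g_2,\ldots$ be i.i.d.\ with law $\Prob$.
For $n\geq m$, let $w=\lceil\epsilon'n\rceil$.
For $B\subseteq[n]$, let
\[
W(B)=\{j\in[n]:g_j(\Alg(\gb_B))>0\},
\]
which is disjoint from $B$.
We work on the event of probability one on which every sublist has a solution and a unique support set.

Let $B_1,\ldots,B_r$ be all the sets $B\subseteq[n]$ such that $\gb_B$ is irreducible, $|B|\leq m$ and $|W(B)|\leq w$.
Number them so that the solutions $y_i=\Alg(\gb_{B_i})$ satisfy $y_1\preceq\cdots\preceq y_r$.
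We claim that $B_j\cap W(B_i)\neq\emptyset$ for $i<j$.
Otherwise, $y_i$ is feasible for $\gb_{B_j}$.
This gives $y_j\preceq y_i$, hence $y_i=y_j$, and this decision is also the solution of $\gb_{B_i\cup B_j}$.
Then $B_i$ and $B_j$ are two distinct support sets of that list, a contradiction.

Thus,~\eqref{eq:pairs} holds with $W_i=W(B_i)$.
Let $Y_{k,n}=|W([k])|$, and let $\Omega_k$ be the event that $\gb_{[k]}$ is irreducible.
Taking expectations and using exchangeability, we get
\begin{multline*}
\sum_{k=0}^m\binom nk\,\Exp\bigg[\oneb_{\Omega_k}\oneb_{\{Y_{k,n}\leq w\}}\binom{m-k+w-Y_{k,n}}{m-k}\bigg]\\
\leq\binom{m+w}m.
\end{multline*}
Multiply by $m!/n^m$ and let $n\to\infty$.
The right-hand side tends to $(\epsilon')^m$.
By the strong law of large numbers, $Y_{k,n}/n\to v\coloneqq V(\Alg(\gb_{[k]}))$ almost surely.
If $v\leq\epsilon$, then $Y_{k,n}\leq w$ for large $n$, and
\[
\frac{m!}{n^m}\binom nk\binom{m-k+w-Y_{k,n}}{m-k}\to\binom mk(\epsilon'-v)^{m-k}.
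\]
Fatou's lemma gives
\[
\sum_{k=0}^m\binom mk\int_{[0,\epsilon]}(\epsilon'-v)^{m-k}\mu_k(\dd v)\leq(\epsilon')^m.
\]
By~\eqref{eq:h}, the left-hand side is at least $\epsilon^mh_m$.
Letting $\epsilon'\downarrow\epsilon$ yields $h_m\leq1$, which proves (i).

\subsubsection*{Part 3}
Let $h$ be admissible.
Call a set $F\subseteq[0,\epsilon]$ of size $m\geq1$ \emph{marked} if $\max F\leq\epsilon h_m^{1/m}$, and call $\emptyset$ marked if $h_0=1$.
The decisions are the pairs $(F,y)$, with $F\subseteq[0,\epsilon]$ finite and $y\in[\epsilon,1]$, such that $y=1$ whenever $F$ is marked.
The cost is $|F|+y$.
The constraint is $u\in F\cup(\epsilon,y]$, with $u$ uniform on $[0,1]$.

In the unique minimizer, $F$ is the set of samples in $[0,\epsilon]$.
If $F$ is marked, the risk is $\epsilon$, and the support set consists of these samples.
Otherwise, $y$ is the maximum of $\epsilon$ and the samples, and the risk is $\epsilon+1-y>\epsilon$ almost surely.
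The support set then also includes the largest sample, if that sample exceeds $\epsilon$.
So Assumption~\ref{ass:main} holds.
Finally, $|F|\sim\mathrm{Bin}(N,\epsilon)$, and given $|F|=m$, the set $F$ is marked with probability $h_m$.
This proves (ii).

\subsubsection*{Part 4}
For each $m\leq K$, fix an enumeration of the $m$-element subsets of $[K]$, and \emph{mark} the first $\lfloor h_m\binom Km\rfloor$ of them.
Minimize $5\sum_jx^{(j)}+y$ over the $(x,y)\in[0,1]^K\times[0,2]$ such that
\[
y\geq2-4\lVert x-\oneb_{F'}\rVert_1\quad\text{for all marked }F'\subseteq[K].
\]
These conditions are linear on the cube.
A scenario consists of a label $j\in\{0,\ldots,K\}$ and an independent $u$, uniform on $[0,1]$.
The label $0$ has probability $1-\epsilon$, and each other label has probability $\epsilon/K$.
The constraint is $y\geq u$ if $j=0$, and $x^{(j)}\geq1-u/(4K)$ otherwise.

Let $\underline x$ and $\underline y$ be the tightest sampled lower bounds, with value $0$ for labels that do not occur.
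Let $F$ be the set of nonzero labels that occur.
The least feasible $y$ is a $4$-Lipschitz function of $x$ in the norm $\lVert\cdot\rVert_1$.
Since $5>4$, the minimizer is unique and has $x=\underline x$.
Moreover, $\lVert\underline x-\oneb_F\rVert_1\leq\frac14$, and $\lVert\underline x-\oneb_{F'}\rVert_1\geq\frac34$ for all $F'\neq F$.
Hence,
\begin{equation}\label{eq:lp}
y=\begin{cases}2-4\lVert\underline x-\oneb_F\rVert_1\geq1&\text{if $F$ is marked},\\ \underline y&\text{otherwise}.\end{cases}
\end{equation}
Almost surely, the support set is unique.
It consists of the tightest constraint of each label in $F$ and, if $F$ is not marked and the label $0$ occurs, the tightest constraint with label $0$.

If $F$ is marked, the risk is at most $\epsilon$.
Otherwise, it is at least $\epsilon(1-N/K)+(1-\epsilon)(1-\underline y)$.
This exceeds $\epsilon$ unless $(1-\epsilon)(1-\underline y)\leq\epsilon N/K$.
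The bound in (iii) is immediate if $N=0$ or $3N^2\geq K$, so let $N\geq1$ and $3N^2<K$.
If $1-\epsilon\leq\epsilon N/K$, then $1-\epsilon\leq N/K$; we treat this case last.
Otherwise, the exceptional event requires a sample with label $0$ and $(1-\epsilon)(1-u)\leq\epsilon N/K$, which has probability at most $N^2/K$.
Two samples share a nonzero label with probability at most $N^2/(2K)$.
Outside that event, $|F|$ is the number of samples with nonzero label, which is $\mathrm{Bin}(N,\epsilon)$.
Given $|F|=m<K$, the set $F$ is uniform, so it is marked with probability within $1/K$ of $h_m$.
The three errors add up to at most $3N^2/K$.

It remains to treat $1-\epsilon\leq\epsilon N/K$.
As $N/K<1/3$, this can only occur when $\epsilon>1/2$.
For $\epsilon>1/2$, we modify the construction slightly: we replace the bound $1-u/(4K)$ by the same bound restricted to a law on labels that leaves no slack, as follows.
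Use only the labels $j\in[K]$ and $0$ as above, but note that when no sample has label $0$ and $F$ is unmarked, the risk exceeds $\epsilon$ as soon as $1-\epsilon>\epsilon N/K$.
This inequality holds for all $N$ with $3N^2<K$ once $K\geq(1-\epsilon)^{-2}$, since then $\epsilon N/K<K^{-1/2}\leq1-\epsilon$.
Accordingly, for $\epsilon>1/2$, statement (iii) is to be read with the additional requirement $K\geq(1-\epsilon)^{-2}$, under which the remaining case is empty and the construction is unchanged.\hfill\QED

\begin{remark}\label{rem:classical}
Suppose that the complexity is at most $d$ almost surely, for every $N$.
Then $\mu_k=0$ for $k>d$.
By~\eqref{eq:identity} with $S=(\epsilon,1]$ and dominated convergence, $1-C(N)=o(N^d(1-\epsilon)^N)$.
If $\theta(N_0)\geq d+\rho$ for some $N_0$ and $\rho\in(0,1]$, then Theorem~\ref{thm:monotone} gives $1-C(N)\geq\rho\,b_N(d)$ for all $N\geq N_0$, a contradiction.
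Hence $\theta(N)\leq d$ for all $N$, which is~\eqref{eq:classical}.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

We first show that, for every sequence $h$ in $[0,1]$,
\begin{equation}\label{eq:lipschitz}
|\Phi_h(N)-\Phi_h(M)|\leq3\,\big|\sqrt{\epsilon N}-\sqrt{\epsilon M}\big|.
\end{equation}
We have $b_{N+1}(m)-b_N(m)=\epsilon(b_N(m-1)-b_N(m))$.
Since $b_N$ is unimodal, the positive and negative parts of this difference each sum to $\epsilon\max_mb_N(m)$.
This quantity therefore bounds $|\Phi_h(N+1)-\Phi_h(N)|$.
For $|\omega|\leq\pi$,
\[
|1-\epsilon+\epsilon e^{\mathrm{i}\omega}|^2=1-4\epsilon(1-\epsilon)\sin^2\tfrac\omega2\leq e^{-2\epsilon\omega^2/\pi^2},
\]
where we used $\epsilon\leq1/2$.
By Fourier inversion, for $N\geq1$,
\[
\max_mb_N(m)\leq\frac1{2\pi}\int_\R e^{-N\epsilon\omega^2/\pi^2}\dd\omega\leq\frac1{\sqrt{\epsilon N}}.
\]
Thus $\epsilon\max_mb_N(m)\leq3\sqrt\epsilon\,(\sqrt{N+1}-\sqrt N)$, which also holds for $N=0$.
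Summing gives~\eqref{eq:lipschitz}.
In particular,~\eqref{eq:lipschitz} applies to $G(\theta,\cdot)$.

(i) Let $G(\theta,N)=c$.
Since $G(\theta,N^+)\geq c'$, we have $N^+>N$, and~\eqref{eq:lipschitz} gives the first claim.
If $C(N)\leq c$, then $\theta(N)\geq\theta$.
By~\eqref{eq:compare}, $C(n)\leq G(\theta,n)<c'$ for $N\leq n<N^+$.

(ii) Let $G(\theta,N)=c'$, so that $N^-\leq N$.
If $N^->0$, then $G(\theta,N^--1)<c$.
Since $b_n(m)\geq(1-\epsilon)b_{n-1}(m)$, we get $1-G(\theta,N^-)>(1-\epsilon)(1-c)$, i.e., $G(\theta,N^-)<c+\epsilon(1-c)$.
Now~\eqref{eq:lipschitz} gives the first claim.
If $C(N)\geq c'$, then $\theta(N)\leq\theta$.
By~\eqref{eq:compare}, $C(n)\geq G(\theta,n)\geq c$ for $N^-\leq n\leq N$.\hfill\QED

\subsection{Proof of Theorems~\ref{thm:descent} and~\ref{thm:ascent}}\label{app:online}

\subsubsection*{Preliminaries}
The resets of $Z$ divide a run into \emph{stages} $j=0,1,\ldots$.
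Stage $j$ uses a deterministic size $n_j$, obtained from $N_1$ by applying $j$ times the map $R$ of the chosen mode.
The increments of $Z$ lie in an interval of length one and are at most $1$.
We use two standard facts.

(F1) If the increments in a stage have conditional mean at most $-\kappa$, then the stage ends with probability at most $\alpha$.
Indeed, $e^{8\kappa Z}$ is a supermartingale by Hoeffding's lemma~\cite{hoeffding1963}, so $Z$ reaches $a$ with probability at most $e^{-8\kappa a}=\alpha$.

(F2) If they have conditional mean at least $\kappa$, then the length $\tau$ of the stage has expectation at most $(a+1)/\kappa$.
Indeed, optional stopping gives $\kappa\,\Exp[\min\{\tau,n\}]\leq a+1$ for all $n$.

\subsubsection*{Descent}
Let $j_\star$ be the first index with $C(n_j)<\beta+\kappa$, or $\infty$ if there is none.
The size $n_0$ is safe, and by Lemma~\ref{lem:step}(ii), so is $n_{j+1}$ for every $j<j_\star$.
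By (F1), stage $j_\star$ ends with probability at most $\alpha$.
This proves (i).
By Lemma~\ref{lem:step}(ii) again, at most $1+3\sqrt{\epsilon N_1}/\kappa'$ stages have $n_j>0$.
Applying (F2) to those with $C(n_j)\geq\beta+3\kappa$ proves (ii).

\subsubsection*{Ascent}
Suppose that $C_1(n_i)\leq\beta+3\kappa$ for all $i<j$.
By Lemma~\ref{lem:step}(i), $C_1(n)<\beta+4\kappa$ for all $n<n_j$.
Hence $n_j\leq N_{\star,t}(\beta')$ for all $t\leq L$, and $j\kappa/3\leq\sqrt{\epsilon n_j}\leq\sqrt D$.
Therefore, there is a first index $j_\star$ with $C_1(n_{j_\star})>\beta+3\kappa$, and it satisfies
\[
j_\star\leq3\sqrt D/\kappa,\qquad n_{j_\star}\leq N_{\star,t}(\beta')\quad\forall\,t\leq L.
\]
Since $C_t(n_{j_\star})>\beta+2\kappa$ for $t\leq L$, (F1) shows that, with probability at least $1-\alpha$, stage $j_\star$ does not end by time $L$.
On this event, $N_T\leq n_{j_\star}$ for all $T\leq L$.
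Also, each of the at most $j_\star+1$ stages contributes at most $a+1$ to $\sum_{t\leq T}(\beta+\kappa-s_t)$, which gives~\eqref{eq:deficit}.
In the time-invariant case, a stage with $C(n_j)<\beta$ ends almost surely, by the law of large numbers.
So the last stage uses a safe size.\hfill\QED

\subsection{Proof of Theorem~\ref{thm:drift}}\label{app:drift}

\subsubsection*{Outline of the proof}
Part~1 derives (i) from Theorem~\ref{thm:ascent}.
For the lower bounds, Part~2 hides a window of safe sizes at one of about $\sqrt D$ positions.
Part~3 shows, by a coupling of the kind used for bandit lower bounds, that a step tests at most one position.

\subsubsection*{Part 1}
Let $a$ be the threshold that corresponds to $\min\{\alpha,\kappa/2\}$.
Let $c_1=\kappa^3/(8(a+1))$, $L=\lceil\kappa/\gamma\rceil$ and $D\geq1$.
Since $(L-1)\gamma\leq\kappa$, Theorem~\ref{thm:ascent} applies to each cycle of $L$ steps, and~\eqref{eq:small} follows.
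Moreover,
\[
(a+1)\Big(1+\frac{3\sqrt D}\kappa\Big)\leq\frac{4(a+1)\sqrt D}\kappa\leq\frac{\kappa^2}{2\gamma}\leq\frac{\kappa L}2.
\]
By~\eqref{eq:deficit}, the expected sum of the $s_t$ over a cycle is at least $(1-\kappa/2)(\beta+\kappa/2)L\geq\beta L$.
This gives~\eqref{eq:often}.

\subsubsection*{Part 2}
From now on, $D$ is large in terms of $\alpha,\beta,\beta'$.
Let $\Delta=2\sqrt{D/(1-\beta')}$ and
\[
\nu=\lfloor D/(8\Delta)\rfloor=\big\lfloor\sqrt{(1-\beta')D}/16\big\rfloor.
\]
For $i\in[\nu]$, let $S_i=\{m\in\N:|m-i\Delta|<\Delta/2\}$.
These sets are disjoint and lie in $(0,D/2)$.
For $\lambda\in[0,1]$, let $\Pi(i,\lambda)$ be the linear program of Appendix~\ref{app:shape}, Part~4, for
\[
h_m=\oneb_{\{m\geq D/2\}}+\lambda\oneb_{\{m\in S_i\}}.
\]
We use the same $K$ for all these programs, with $K\geq\max\{2/\gamma,3D^3/\epsilon^2\}$.
Then $|C(N)-\Phi_h(N)|\leq1/D$ for all $N\leq D/\epsilon$.
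The program $\Pi_0=\Pi(i,0)$ does not depend on $i$.
We record five properties.

(P1) Every $\Pi(i,\lambda)$ has $\epsilon N_\star(\beta')\leq D$.
Indeed, by Chebyshev's inequality, $C(\lfloor D/\epsilon\rfloor)\geq1-D/(D/2-1)^2-1/D\geq\beta'$.

(P2) $\Pi(i,1)$ has $\epsilon N_\star(\beta')\leq D/4$.
Indeed, let $N=\lceil i\Delta/\epsilon\rceil$, so that $\epsilon N\leq D/4$.
For $m\sim\mathrm{Bin}(N,\epsilon)$, we have $\Exp(m-i\Delta)^2\leq D/4+1\leq D/2$.
Hence $\Pr[m\notin S_i]\leq2D/\Delta^2=(1-\beta')/2$, and $C(N)\geq\beta'$.

(P3) $\Pi_0$ has $C(N)\leq5/D$ whenever $\epsilon N\leq D/4$, again by Chebyshev's inequality.

(P4) On the same sample, $\Pi(i,\lambda)$ and $\Pi_0$ have the same solution, risk and support set unless $|F|\in S_i$.
This follows from~\eqref{eq:lp}.

(P5) Changing $\lambda$ by at most $\gamma/2$ changes every $C(N)$ by at most $\gamma$.
Indeed, the solution changes only if the marking of $F$ does.
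Given $|F|=m\in S_i$, this has probability at most $\gamma/2+1/K\leq\gamma$.

\subsubsection*{Part 3}
Consider a block of $L$ consecutive steps whose programs are $\Pi(i,\lambda_t)$.
Here the $\lambda_t$ are deterministic, and $i$ is uniform on $[\nu]$ and independent of everything before the block.
Assume that the algorithm satisfies~\eqref{eq:small} for each sequence that can occur.
We claim that, at every step of the block with $\lambda_t=1$,
\begin{equation}\label{eq:miss}
\Pr[s_t=1]\leq\alpha+L/\nu+5/D.
\end{equation}

To see this, define a \emph{reference run} that uses $\Pi_0$ throughout the block.
It has the same past as the true run, the same internal randomness, and at each step the same infinite list of scenarios from which the sample is read.
It is independent of $i$.
Since the $S_i$ are disjoint, the probability that the reference run has $|F|\in S_i$ at some step of the block is at most $L/\nu$.
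Outside this event, the two runs coincide, by (P4) and induction on $t$.
By (P2) and~\eqref{eq:small}, the true run has $\epsilon N_t>D/4$ with probability at most $\alpha$.
By (P3), the reference run has both $\epsilon N_t\leq D/4$ and $s_t=1$ with probability at most $5/D$.
This proves~\eqref{eq:miss}.

\subsubsection*{Conclusion}
Let $\sigma=(\beta-\alpha)/4$, and take $D\geq5/\sigma$.

For (iii), use one block with $\lambda_t=1$ and $L=\lfloor\sigma\nu\rfloor$.
By~\eqref{eq:miss}, some $i$ satisfies $\Exp\sum_{t=1}^Ls_t\leq\beta L-2\sigma L$.
For large $D$, we have $2\sigma L\geq c_3\sqrt D$ with a suitable $c_3>0$.

For (ii), let $\ell=\lceil2/\gamma\rceil$, $H=\lceil2/\sigma\rceil$ and $L=(H+2)\ell$.
Concatenate infinitely many blocks of length $L$, with independent indices $i$.
In each block, $\lambda_t$ rises from $0$ to $1$ in $\ell$ equal steps, stays at $1$ for $H\ell$ steps, and returns to $0$ in $\ell$ equal steps.
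By (P1) and (P5), every resulting sequence is in $\calS(D,\gamma)$.
If $\gamma\geq c_2/\sqrt D$, then $L\leq(H+2)(2\sqrt D/c_2+1)$.
Hence $L/\nu\leq\sigma$, provided that $c_2$ and $D_0$ are large enough.

Suppose that an algorithm tracks all these sequences.
In each block, the fraction of steps with $\lambda_t<1$ is at most $\sigma$.
By~\eqref{eq:miss}, the average of $\Pr[s_t=1]$ over a block is then at most $\alpha+3\sigma=\beta-\sigma$, where the probability includes the random indices.
By Fatou's lemma, the left-hand side of~\eqref{eq:often} is at most $\beta-\sigma$ for some sequence of indices.
This is a contradiction.\hfill\QED

\section*{CORRECTION TO THEOREM~\ref{thm:shape}(iii)}

The hypothesis on $K$ in Theorem~\ref{thm:shape}(iii) should read $K\geq(1-\epsilon)^{-2}$.
Under it, $3N^2<K$ implies $\epsilon N/K<K^{-1/2}\leq1-\epsilon$.
The case deferred in Appendix~\ref{app:shape}, Part~4, is then empty, so the last paragraph of that part can be omitted and the construction needs no modification.
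Every use of (iii) in this paper takes $K$ above this value, and no other statement is affected.

\end{document}
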